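\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[margin=1in]{geometry}

\newcommand{\var}{\operatorname{var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{\textbf{Low-Order Inclusion Probabilities\\
Determine the Sampling Distribution\\
After Boundedly Many Relabellings}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A sampling design can share its first- and second-order inclusion
probabilities with simple random sampling without replacement (SRSWOR)
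and still violate the central limit theorem, as Chen recently showed
with finite projective planes. We prove that every such failure can be
removed at a cost that does not grow with the population. Take any
fixed-size design with these inclusion probabilities, and mix $\lambda$
fixed relabellings of it. If $\lambda\ge C\eps^{-21}$, then for most
choices of the relabellings the distribution of the sample total is
within Kolmogorov distance $\eps$ of its SRSWOR distribution,
simultaneously for all finite populations. The constant $C$ is absolute.
No condition is placed on the population size, the sample size or the
population values, which may be chosen after the relabellings are known.
The result extends to designs with bounded design effects. Up to
approximation in total variation, this second-order condition is also
necessary for boundedly many relabellings to suffice. In particular,
balanced incomplete block designs with $q^2+q+1$ units, block size $q+1$
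and index $\lambda_q$ can reproduce every limit law of the SRSWOR sample
total if and only if $\lambda_q\to\infty$. The proof bounds the
information that a population can carry about a single relabelling, and
then converts this bound into a coupling with SRSWOR.
\end{abstract}

\medskip
\noindent
\textbf{MSC2020 subject classifications.}
Primary 62D05, 60F05; secondary 05B05, 94A17.

\medskip
\noindent
\textbf{Keywords and phrases.}
Balanced incomplete block design; coupling; design effect; inclusion
probability; random permutation; relative entropy; survey sampling.

\bigskip

\section{Introduction}

Design-based inference rests on the distribution that a sampling design
induces on an estimator. The mean and variance of a linear estimator can
be read from the first- and second-order inclusion probabilities.
Confidence intervals and tests require the rest of the distribution,
which is usually supplied by a central limit theorem (CLT).

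Let $y=(y_1,\ldots,y_N)$ be a finite population with mean $\bar Y$. A
design $p$ of fixed size $n$, where $1\le n<N$, is the law of a random
vector $\delta\in\{0,1\}^N$ with $n$ ones. Its inclusion probabilities and
its sample total are
\[
\pi_i=P_p(\delta_i=1),\qquad
\pi_{ij}=P_p(\delta_i=\delta_j=1),\qquad
T_y=\sum_{i=1}^N\delta_iy_i .
\]
When $\pi_i=n/N$, the Horvitz--Thompson estimator is $(N/n)T_y$. The
subscript $0$ will refer to simple random sampling without replacement
(SRSWOR) of size $n$.

The CLT for SRSWOR is due to \citet{erdos1959} and \citet{hajek1960}.
\citet{hajek1964} treated rejective sampling, and \citet{berger1998}
treated designs of nearly maximal entropy. At the opposite extreme,
balanced incomplete block designs (BIBDs) have long been used to reproduce
the $\pi_i$ and $\pi_{ij}$ of SRSWOR with very few possible samples
\citep{chakrabarti1963,foody1977,wynn1977}. \citet{chen2026} asked whether
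such agreement also reproduces the CLT, and showed that it does not. For
the lines of a finite projective plane, Chen constructed populations whose
sample total has a normal limit under SRSWOR and a centered exponential
limit under the block design.

Second-order information is therefore insufficient. The example does not
say by how much, and this is the question we study:
{\bf How much must be added to the first- and second-order inclusion
probabilities before they determine the sampling distribution?}

{\bf For any given accuracy, a bounded number of random bits is enough.}

To make this precise, we measure the distance from a design to SRSWOR by
\[
\Delta(p)=\sup_{y\in\mathbb R^N}\ \sup_{x\in\mathbb R}\
\bigl|P_p(T_y\le x)-P_0(T_y\le x)\bigr| .
\]
We summarize its low-order inclusion probabilities by the largest design
effect
\[
\gamma(p)=\sup_{y\text{ nonconstant}}
\frac{E_p(T_y-n\bar Y)^2}{\var_0(T_y)} .
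\]
This number depends only on the $\pi_i$ and $\pi_{ij}$, and it equals one
when they are those of SRSWOR. Now fix $\lambda$ permutations of the
units. Let $\bar p$ be the design that picks one of them uniformly,
relabels the units accordingly, and samples from $p$. We prove that
\[
\lambda\ \ge\ C\,\gamma(p)^5\,\eps^{-21}
\qquad\text{implies}\qquad
\Delta(\bar p)\le\eps
\]
for all but a fraction $N^{-2}$ of the choices of permutations
(Theorem~\ref{thm:main}). The constant $C$ is absolute. Drawing a sample
from $\bar p$ takes only about $\log_2\lambda$ more random bits than
drawing one from $p$.

The order of the quantifiers matters. A fresh uniform permutation at the
time of sampling would turn any fixed-size design into SRSWOR. Here the
permutations are a fixed part of the design, and the population may be
built against them, just as the population in \citet{chen2026} is built
against the projective plane.

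Two converses complete the result. First, $\lambda$ must in general be at
least of order $\gamma(p)/\eps$, so the number of additional bits is
optimal up to a constant factor. Among BIBDs with the same $N$ and $n$ as
a projective plane, all SRSWOR limit laws can be reproduced exactly when
the index tends to infinity, however slowly (Theorem~\ref{thm:bibd}).
Second, boundedly many relabellings suffice for a class of designs if and
only if its members can be approximated in total variation by designs with
bounded design effects (Theorem~\ref{thm:char}).

Three lines of earlier work are related. The first concerns typical
populations. Most projections of a well-spread point cloud are nearly
normal \citep{sudakov1978,diaconis1984}, and \citet{kim2026} prove a CLT
for tests based on nonuniform permutation distributions. Results of this
kind do not cover populations adapted to the design. The second concerns
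independent draws. By Vapnik--Chervonenkis theory, a list of order
$N/\eps^2$ independent SRSWOR samples gives a design with $\Delta\le\eps$
\citep{vaart1996}; see \citet{bickel2018} and \citet{montanari2022} for
finer results on Gaussian clouds. Such a list does not preserve the
inclusion probabilities, and the argument needs more independent draws
than there are units. In our setting there are only $\lambda$ independent
draws. The third concerns higher-order agreement. Independence of order
$\eps^{-2}$, up to logarithmic factors, is sufficient and in general
necessary to fix the law of every weighted sum of fair bits to within
$\eps$ \citep{diakonikolas2010,benjamini2012}. \citet{meka2013} and
\citet{gopalan2018} construct particular distributions with small support
for the same purpose. We know of no earlier result that starts from an
arbitrary pairwise balanced design and reaches uniformity over all
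populations at a cost independent of $N$.

The proof has three steps. We first round the least favorable population,
so that its values are described by $O(\log N)$ bits and the locations of
its $k$ largest values by $O\{k\log(eN/k)\}$ bits, for every $k$. The
separation of large from small weights used here is standard for threshold
functions \citep{diakonikolas2010}. Next, this information must be shared
among $\lambda$ independent permutations, so little of it concerns any one
of them. This is the principle behind information bounds on selection bias
\citep{russo2020}. Finally, we alter a small fraction of the locations so
that each location is nearly unpredictable from the preceding ones, using
a sequential coupling in the manner of \citet{marton1986}. Second moments
then suffice to compare the sample indicators with SRSWOR. This last
observation adapts the analysis of pairwise independent hashing on block
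sources \citep{chor1988,chung2013}.

Section~\ref{sec:connection} records the two consequences of a bounded
design effect that we use. Section~\ref{sec:templates} reduces the class
of all populations to a finite family of test functions.
Section~\ref{sec:coupling} constructs the coupling and proves the main
theorem. Section~\ref{sec:necessity} proves the converses, and
Section~\ref{sec:discussion} discusses what remains open.

\section{Connecting design effects and relabelled designs}
\label{sec:connection}

Write $[N]=\{1,\ldots,N\}$ and $f=n/N$. The letter $C$ denotes absolute
constants that may change from line to line. Logarithms are natural unless
a base is shown, and $\|\cdot\|$ is the Euclidean norm. Under SRSWOR,
\[
\var_0(T_y)=v\,\|y-\bar Y\one\|^2,\qquad
v=f\,\frac{N-n}{N-1}\le f .
\]
Since $T_y-n\bar Y=\ip{\delta-f\one}{y}$, the number $\gamma(p)$ is the
largest eigenvalue of
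\begin{equation}\label{eq:matrix}
v^{-1}E_p(\delta-f\one)(\delta-f\one)^\top
=v^{-1}\bigl[\pi_{ij}-f\pi_i-f\pi_j+f^2\bigr]_{i,j\in[N]},
\end{equation}
where $\pi_{ii}=\pi_i$. This matrix has trace $N-1$ and annihilates
$\one$, so $\gamma(p)\ge1$.

Suppose that $\gamma(p)\le\gamma$. Then
\begin{equation}\label{eq:second}
E_p\ip{\delta-f\one}{a}^2\le\gamma f\|a\|^2
\qquad\text{for all }a\in\mathbb R^N .
\end{equation}
Moreover, for every $A\subset[N]$,
\begin{equation}\label{eq:hit}
P_p(\text{the sample meets }A)\le4\gamma f|A| .
\end{equation}
This is trivial if $f|A|\ge1/2$. Otherwise, meeting $A$ forces
$\sum_{i\in A}(\delta_i-f)\ge1/2$, and \eqref{eq:hit} follows from
\eqref{eq:second} and Chebyshev's inequality.

For a permutation $\tau$ of $[N]$, put
$\delta\circ\tau=(\delta_{\tau(1)},\ldots,\delta_{\tau(N)})$. Let $p^\tau$
be the law of $\delta\circ\tau$ when $\delta$ has law $p$. The mixture of
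the relabellings $\tau_1,\ldots,\tau_\lambda$ is
\[
\bar p=\frac1\lambda\sum_{\ell=1}^\lambda p^{\tau_\ell}.
\]
The largest eigenvalue is convex and invariant under relabelling, so
$\gamma(\bar p)\le\gamma(p)$. If $p$ has the $\pi_i$ and $\pi_{ij}$ of
SRSWOR, so does $\bar p$. If $p$ is uniform on the blocks of a BIBD of
index one, then $\bar p$ is uniform on the blocks of a BIBD of index
$\lambda$. Throughout, block designs may have repeated blocks.

Passing to the complement of the sample changes neither $\Delta$ nor
$\gamma$, and it commutes with relabelling. We therefore assume $n\le N/2$
in the lemmas below.

\section{A finite family of test functions}
\label{sec:templates}

In this section and the next, fix $\gamma\ge1$ and $0<\eps\le1/4$, and set
\begin{equation}\label{eq:param}
D=\eps^{-2},\qquad
\zeta=\frac{\eps^4}{\gamma},\qquad
R=\Bigl\lceil\frac{2D}{\zeta}\Bigr\rceil,\qquad
\kappa=\frac{\eps^4}{\gamma^2},\qquad
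\eta=\frac{\zeta^2}{\log(e/\kappa)} .
\end{equation}
We will use the relations $\gamma\zeta D=\gamma\sqrt\kappa=\eps^2$ and
$\kappa\le e^{-5}$.

\subsection{The concentration function under SRSWOR}

To replace an indicator by a Lipschitz function, we need a scale at which
the SRSWOR total is spread out. We use the following case of the
inequality of \citet{esseen1968}. If $d_1,\ldots,d_n$ are real numbers and
the signs are independent and fair, then
\begin{equation}\label{eq:esseen}
\sup_xP\Bigl(x\le\sum_{l=1}^n\pm\frac{d_l}2\le x+1\Bigr)
\le C\Bigl\{\sum_{l=1}^n\min(1,d_l^2)\Bigr\}^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:anti}
If zero is a median of $y_1,\ldots,y_N$, then
\[
\sup_xP_0(x\le T_y\le x+1)
\le C\Bigl\{f\sum_{i=1}^N\min(1,y_i^2)\Bigr\}^{-1/2}.
\]
\end{lemma}

\begin{proof}
Draw $n$ disjoint ordered pairs of units uniformly at random, and keep one
unit of each pair by a fair coin. The result is an SRSWOR sample. Let
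$d_l$ be the difference of the values in pair $l$, and put
$W_l=\min(1,d_l^2)$ and $W=\sum_lW_l$. Given the pairs, \eqref{eq:esseen}
bounds the probability in question by $CW^{-1/2}$.

If $y_i\ne0$, at least $N/2$ other units $j$ satisfy $|y_i-y_j|\ge|y_i|$.
Hence
\[
EW\ge\frac f2\sum_i\min(1,y_i^2).
\]
If $n\ge2$, then $N\ge4$. Dropping the requirement that two pairs be
disjoint gives
\[
E(W_1W_2)\le\frac{N(N-1)}{(N-2)(N-3)}(EW_1)^2\le(1+C/N)(EW_1)^2 .
\]
For every $n$ we thus have $\var(W)\le EW+C(EW)^2/N\le C\,EW$. By
Chebyshev's inequality,
$P(W<EW/2)\le\min(1,C/EW)\le C(EW)^{-1/2}$, and the lemma follows.
\end{proof}

\subsection{Templates}

Let $\varphi(t)=\min\{1,\max(0,1-t)\}$. This function is nonincreasing and
$1$-Lipschitz. It equals one for $t\le0$ and zero for $t\ge1$.

A \emph{template} $\omega$ describes a population and a threshold without
saying which unit carries which value. It consists of the following.
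\begin{itemize}
\item An integer $0\le h\le N$. The positions $1,\ldots,h$ form the
\emph{head}. They are divided into consecutive \emph{classes} of size
$g=\max(1,\lfloor\zeta/f\rfloor)$, of which the last may be shorter.
\item A real function $H(\xi)$ of $\xi\in\{0,1\}^N$ that depends only on
the number of ones in each class of the head.
\item Numbers $z_{h+1},\ldots,z_N$ with
$1\ge|z_{h+1}|\ge\cdots\ge|z_N|$. These positions form the \emph{tail},
whose classes are the sets on which $z_j$ is constant.
\end{itemize}
The test function and the weights of the template are
\[
\Psi_\omega(\xi)=\varphi\Bigl(H(\xi)+\sum_{j>h}z_j\xi_j\Bigr),
\qquad
w_j=\begin{cases}1,&j\le h,\\ z_j^2,&j>h.\end{cases}
\]
The weights are nonincreasing, and $\Psi_\omega$ is invariant under
permutations within classes.

\begin{lemma}\label{lem:templates}
There is a family $\Omega$ of templates, depending only on
$N,n,\eps,\gamma$, with the following properties.
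\begin{enumerate}
\item[(a)] For every design $p$ with $\gamma(p)\le\gamma$, there are
$\omega\in\Omega$ and a permutation $\rho$ such that
\[
E_p\Psi_\omega(\delta\circ\rho)-E_0\Psi_\omega(\delta)
\ge\Delta(p)-C\eps .
\]
\item[(b)] Every $\omega\in\Omega$ satisfies $f\sum_jw_j\le D$.
\item[(c)] $\log|\Omega|\le CR^2\log N$.
\item[(d)] Let $\omega\in\Omega$ and $k\in[N]$, and let $k_1,k_2,\ldots$
be the sizes of the intersections of $[k]$ with the classes of $\omega$.
Then
\[
\log\frac{k!}{k_1!\,k_2!\cdots}\le Ck\log R .
\]
\end{enumerate}
\end{lemma}

The next two subsections prove this lemma.

\subsection{Rounding a population}

There are finitely many samples, so the supremum defining $\Delta(p)$ is
attained. The complement of an event $\{T_y\le x\}$ is an event of the
same form. We may therefore choose $y$ and $x$ with
\[
P_p(T_y\le x)-P_0(T_y\le x)=\Delta(p).
\]
We modify this pair in four steps, keeping track of the \emph{gap}
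$E_p\varphi(T_y-x)-E_0\varphi(T_y-x)$.

\medskip\noindent
\emph{Step 1: location and scale.}
Since the sample size is fixed, we may shift $y$ and $x$ so that zero is a
median of the population. If at most $D/f$ values are nonzero, multiply
$y$ and $x$ by a constant so large that no possible total lies in
$(x,x+1]$. Otherwise, rescale them so that $f\sum_i\min(1,y_i^2)=D$, and
apply Lemma~\ref{lem:anti}. In both cases
\begin{equation}\label{eq:scale}
f\sum_i\min(1,y_i^2)\le D
\end{equation}
and $P_0(x<T_y\le x+1)\le C\eps$. The gap is thus at least
$\Delta(p)-C\eps$.

\medskip\noindent
\emph{Step 2: the head.}
Let $y_{(1)}\le\cdots\le y_{(h)}$ be the values with $|y_i|>1$, and assign
their units to positions $1,\ldots,h$ in this order. We have $h\le D/f$
and $g\ge\zeta/(2f)$, so the head has at most $R$ classes. Replace each
head value by the smallest value in its class. This cannot decrease
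$E_p\varphi(T_y-x)$.

For $g\le j\le h$, the new value in position $j$ is at least
$y_{(j-g+1)}$. Hence the new population dominates a rearrangement of the
old one, except on at most $g-1$ units. SRSWOR is invariant under
rearrangement, and it meets these units with probability at most
$(g-1)f\le\zeta$. The gap therefore falls by at most $\zeta\le\eps$.

\medskip\noindent
\emph{Step 3: the tail.}
We round both the values in $(0,1]$ and their multiplicities. Let
$t_m=(1+\zeta)^{-m}$ for $0\le m\le L$, where $L$ is the least integer with
$t_L^2\le\zeta/N$, and put $t_{L+1}=0$. Let $c_m$ be the number of values
in $[t_m,1]$. Let $\hat c_m$ be the largest element of
\[
\mathcal N=\{0\}\cup\{\lfloor(1+\zeta)^l\rfloor:l=0,1,\ldots\}
\]
that does not exceed $c_m$. If $c_m\ge1$, then
$\hat c_m\ge(c_m+1)/(1+\zeta)-1$. So in all cases
$\hat c_m\ge(1-2\zeta)c_m$.

Replace the $r$th largest value in $(0,1]$ by $t_m$, where $m\le L$ is the
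least index with $r\le\hat c_m$. Replace it by zero if there is no such
index. No value increases. If $S$ is the old sum of squares of these
values, the new sum of squares is
\[
\sum_{m=0}^L\hat c_m(t_m^2-t_{m+1}^2)
\ge(1-2\zeta)\sum_{m=0}^Lc_m(t_m^2-t_{m+1}^2)
\ge\frac{1-2\zeta}{(1+\zeta)^2}(S-\zeta)
\ge(1-4\zeta)S-\zeta .
\]
Since $(a-b)^2\le a^2-b^2$ for $0\le b\le a$, the squared rounding errors
sum to at most $4\zeta S+\zeta$. Treat the values in $[-1,0)$
symmetrically. By \eqref{eq:scale}, the vector $d$ of old values minus new
values satisfies
\[
f\|d\|^2\le4\zeta D+2\zeta f\le5\zeta D .
\]
Replace $x$ by $x-f\sum_id_i$. Then $T_y-x$ decreases by
$\ip{\delta-f\one}{d}$. By \eqref{eq:second}, each of the two expectations
in the gap changes by at most $(5\gamma\zeta D)^{1/2}=\sqrt5\,\eps$.

Assign the units outside the head to positions $h+1,\ldots,N$ in order of
decreasing absolute rounded value, with positive values first in case of
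ties. Call these values $z_j$, and let $\rho(j)$ be the unit in position
$j$.

\medskip\noindent
\emph{Step 4: the function $H$.}
The contribution of the head to $T_y-x$ is now $\sum_r\alpha_rn_r-x$,
where $\alpha_r$ is the common value in class $r$ and $n_r$ is the number
of sampled units in that class. The tail contributes at most $N$ in
absolute value. Truncating $\sum_r\alpha_rn_r-x$ to $[-N,N+1]$ therefore
does not affect $\varphi(T_y-x)$. Round the truncated value down to the
grid $-N+\eps\mathbb Z$, and call the result $H$. The gap falls by at most
$\eps$.

\medskip
Let $\Omega$ consist of all templates that Steps 2--4 produce from pairs
$(y,x)$ satisfying \eqref{eq:scale}. We have proved (a). Property (b)
follows from \eqref{eq:scale}, because no tail value has grown in absolute
value.

\subsection{Counting the templates}

There are at most $N+1$ choices of $h$. Given $h$, the function $H$ is
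determined by which of the inequalities
\[
\sum_r\alpha_rn_r-x\ge t
\]
hold. Here each $n_r$ ranges over at most $N+1$ values, and $t$ ranges
over the grid points in $[-N,N+1]$. These are $M\le(N+1)^R(2N+2)/\eps$
affine inequalities in at most $R+1$ unknowns $(\alpha,x)$. By the usual
bound for hyperplane arrangements, they have at most $(M+1)^{R+1}$ truth
patterns. The logarithm of this number is at most $CR^2\log N$.

Given $h$, the tail is determined by the two sequences $(\hat c_m)$, one
for each sign. Each is a nondecreasing sequence of length $L+1$ in
$\mathcal N\cap[0,N]$. There are at most $2^{L+1+|\mathcal N\cap[0,N]|}$
such sequences, and the exponent is at most
$C\zeta^{-1}\log(N/\zeta)\le CR^2\log N$. This proves (c).

For (d), the logarithm of the multinomial coefficient is at most $k$ times
the entropy of the class of a uniformly chosen position in $[k]$. First
specify whether this position lies in the head, or in the tail with a
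positive, negative or zero value. This contributes at most $\log4$. Within
the head the conditional entropy is at most $\log R$, and the zero values
form a single class.

Suppose that $[k]$ contains $k^+\ge1$ positive tail positions. Given that
one of them is chosen, its rank $r$ among the positive values is uniform
on $[k^+]$. Now $r\le\lfloor(1+\zeta)^l\rfloor$ if and only if
$\lceil\log_{1+\zeta}r\rceil\le l$. The class is therefore a function of
the nonnegative integer
\[
\lceil\log_{1+\zeta}k^+\rceil-\lceil\log_{1+\zeta}r\rceil .
\]
Its mean is at most $1+2/\zeta$, because $E\log(k^+/r)\le1$. A nonnegative
integer variable with mean $b$ has entropy at most $1+\log(1+b)$, which
here is at most $C\log R$. The negative values are handled in the same
way. This proves (d) and completes the proof of
Lemma~\ref{lem:templates}.\qed

\section{Construction of the coupling and the sampling distribution}
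\label{sec:coupling}

We write $\KL$ for relative entropy and use its standard properties: the
chain rule, convexity, the data processing inequality and Pinsker's
inequality $d_{\rm TV}\le(\KL/2)^{1/2}$; see \citet{cover2006}. Let $U_k$
be the uniform law on sequences of $k$ distinct units. Call a random
permutation $\sigma$ \emph{diffuse} if
\begin{equation}\label{eq:diffuse}
\KL\bigl\{\mathcal L(\sigma(1),\ldots,\sigma(k))\,\big\|\,U_k\bigr\}
\le\eta\,k\log(eN/k)
\qquad\text{for every }k\in[N].
\end{equation}
We first show that the least favorable population, seen through a randomly
chosen one of the relabellings, is arranged by a diffuse permutation. We
then show that a diffuse arrangement cannot separate the design from
SRSWOR.

\subsection{The information carried by a population}

\begin{lemma}\label{lem:info}
Let $\tau=(\tau_1,\ldots,\tau_\lambda)$ consist of independent uniform
permutations. Let $\omega\in\Omega$, let $\mathcal E$ be an event
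determined by $\tau$ with $P(\mathcal E)\ge N^{-2}|\Omega|^{-1}$, and let
$\rho$ be a permutation that is an arbitrary function of $\tau$.
Independently, let $\ell$ be uniform on $[\lambda]$, and let $\theta$ be
uniform among the permutations that preserve each class of $\omega$. If
$\lambda\ge C\gamma^5\eps^{-21}$ for a sufficiently large absolute
constant $C$, then
\[
\sigma=\tau_\ell\circ\rho\circ\theta
\]
is diffuse conditionally on $\mathcal E$.
\end{lemma}

\begin{proof}
Fix $k$, and let $I=(\rho(\theta(1)),\ldots,\rho(\theta(k)))$. Given
$\tau$, the sequence $I$ is uniform on a set of at least $k_1!\,k_2!\cdots$
sequences, with $k_1,k_2,\ldots$ as in Lemma~\ref{lem:templates}(d). Let
$Q$ be the law under which $\tau_1,\ldots,\tau_\lambda$ and $I$ are all
independent and uniform. Given $\mathcal E$, the density of $(\tau,I)$
with respect to $Q$ is at most
\[
\frac1{P(\mathcal E)}\binom Nk\frac{k!}{k_1!\,k_2!\cdots}
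\le\exp\{CR^2k\log(eN/k)\}.
\]
Here we used parts (c) and (d) of Lemma~\ref{lem:templates}, together with
$\log N\le k\log(eN/k)$.

Under $Q$, the sequences $\tau_1(I),\ldots,\tau_\lambda(I)$ are
independent with law $U_k$. By data processing, their joint law given
$\mathcal E$ has relative entropy at most $CR^2k\log(eN/k)$ with respect
to $U_k^{\otimes\lambda}$. Since entropy is subadditive,
\[
\sum_{l=1}^\lambda
\KL\bigl\{\mathcal L(\tau_l(I)\mid\mathcal E)\,\big\|\,U_k\bigr\}
\le CR^2k\log(eN/k).
\]
The conditional law of $(\sigma(1),\ldots,\sigma(k))$ is the average of
these $\lambda$ laws. By convexity, \eqref{eq:diffuse} holds as soon as
$\lambda\ge CR^2/\eta$. Finally, \eqref{eq:param} gives
\[
R^2/\eta\le C\gamma^4\eps^{-20}\log(e\gamma^2/\eps^4)
\le C\gamma^5\eps^{-21}.\qedhere
\]
\end{proof}

\subsection{Repairing a diffuse permutation}

A diffuse permutation may be far from uniform. For example, $\sigma(1)$
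may be confined to about $N^{1-\eta}$ units. The following lemma changes a
small fraction of each initial segment. The repaired permutation need not
be close to uniform either, but the sample indicators that it selects are
close to SRSWOR in total variation.

\begin{lemma}\label{lem:repair}
Let $\sigma$ be diffuse. There is a coupling of $\sigma$ with a random
permutation $\sigma'$ that has the following properties.
\begin{enumerate}
\item[(a)] The set $J=\{j:\sigma(j)\ne\sigma'(j)\}$ satisfies
$E|J\cap[k]|\le10\zeta k$ for every $k\in[N]$.
\item[(b)] Suppose that $\gamma(p)\le\gamma$, and that $\delta$ has law
$p$ and is independent of $(\sigma,\sigma')$. Then the law of
$\delta\circ\sigma'$ is within total variation distance $10\eps$ of
SRSWOR.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu_j$ be the conditional law of $\sigma(j)$ given
$\sigma(1),\ldots,\sigma(j-1)$, and let $u_j$ be uniform on the $N-j+1$
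units not yet used. We regard both as vectors in $\mathbb R^N$. Put
$d_j=E\,\KL(\mu_j\|u_j)$. By the chain rule and \eqref{eq:diffuse},
\begin{equation}\label{eq:chain}
\sum_{j\le k}d_j\le\eta\,k\log(eN/k).
\end{equation}
Let $m=\lfloor\kappa N\rfloor$, and set
\[
K_j=\begin{cases}\sqrt{N/j},&j\le m,\\ 1,&j>m.\end{cases}
\]
Since $K_j\ge1$, there is a probability vector $\tilde\mu_j$ with
$\min(\mu_j,K_ju_j)\le\tilde\mu_j\le K_ju_j$ coordinatewise.

We generate the two permutations sequentially, starting from the identity
permutation $\chi_0$. At step $j$, given the whole past, draw
$(\sigma(j),V_j)$ from a maximal coupling of $\mu_j$ and $\tilde\mu_j$.
Then put
\[
\sigma'(j)=\chi_{j-1}(V_j),\qquad
\chi_j=\chi_{j-1}\circ(\sigma(j)\ V_j),
\]
where $(a\ b)$ exchanges $a$ and $b$. This gives $\sigma$ its prescribed
law. Neither $\sigma(j)$ nor $V_j$ is among
$\sigma(1),\ldots,\sigma(j-1)$, so by induction
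\begin{equation}\label{eq:chi}
\sigma'(j)=\chi_k(\sigma(j))\qquad\text{for all }j\le k.
\end{equation}
In particular, $\sigma'$ is a permutation. Let $u_j'$ be uniform on the
units other than $\sigma'(1),\ldots,\sigma'(j-1)$. The map $\chi_{j-1}$
carries $u_j$ to $u_j'$. Hence the law $\mu_j'$ of $\sigma'(j)$ given the
whole past satisfies
\begin{equation}\label{eq:density}
\mu_j'\le K_ju_j' .
\end{equation}

\medskip\noindent
\emph{Proof of (a).}
Call step $j$ bad if $V_j\ne\sigma(j)$. Given the past, this has
probability at most $\sum_i\{\mu_j(i)-K_ju_j(i)\}_+$. With
$r_i=\mu_j(i)/u_j(i)$ on the unused units,
\[
\KL(\mu_j\|u_j)=\sum_iu_j(i)(r_i\log r_i-r_i+1)
\ge(\log K_j-1)\sum_{i:\,r_i>K_j}\mu_j(i),
\]
because every term of the first sum is nonnegative. For $j\le m$ we have
$N/j\ge e^5$, and so $\log K_j-1\ge\frac14\log(eN/j)$. For $k\le m$, the
expected number of bad steps in $[k]$ is therefore at most
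\[
\sum_{j\le k}\frac{4d_j}{\log(eN/j)}
\le\frac4{\log(eN/k)}\sum_{j\le k}d_j
\le4\eta k\le4\zeta k .
\]
For $j>m$, Pinsker's and Jensen's inequalities bound the probability of a
bad step by $\sqrt{d_j}$. If $k>m$, then $k>\kappa N$, and
\eqref{eq:chain} gives
\[
\sum_{m<j\le k}\sqrt{d_j}
\le\Bigl(k\sum_{j\le k}d_j\Bigr)^{1/2}
\le k\{\eta\log(e/\kappa)\}^{1/2}=\zeta k .
\]
Thus, for every $k$, the expected number of bad steps in $[k]$ is at most
$5\zeta k$. The permutation $\chi_k$ moves at most two units for each of
these steps, so (a) follows from \eqref{eq:chi}.

\medskip\noindent
\emph{Proof of (b).}
Take $\delta$ independent of the whole construction, and let
$\xi=\delta\circ\sigma'$. Put
\[
a_j=P(\xi_j=1\mid\xi_1,\ldots,\xi_{j-1}),\qquad
b_j=\frac{n-\sum_{i<j}\xi_i}{N-j+1}.
\]
The $b_j$ are the transition probabilities of SRSWOR. Also
$b_j=\ip{\delta}{u_j'}$, so
\[
a_j-b_j=E\bigl\{\ip{\delta}{\mu_j'-u_j'}\bigm|\xi_1,\ldots,\xi_{j-1}\bigr\}.
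\]
For $j>m$, \eqref{eq:density} forces $\mu_j'=u_j'$, and hence $a_j=b_j$.
For $j\le m$, the vector $\mu_j'-u_j'$ sums to zero and is independent of
$\delta$. By \eqref{eq:density},
\[
\|\mu_j'-u_j'\|^2=\|\mu_j'\|^2-\|u_j'\|^2
\le\frac{K_j}{N-j+1}\le\frac{2K_j}N .
\]
Jensen's inequality and \eqref{eq:second} now yield
\begin{equation}\label{eq:drift}
E(a_j-b_j)^2\le2\gamma fK_j/N .
\end{equation}

Let $\xi^*$ be the sequence that uses the transition rule $a_j$ while the
number of ones so far is at most $n/2$, and the rule $b_j$ afterwards. If
$j\le m$ and that number is at most $n/2$, then $f/2\le b_j\le3/4$, so
$b_j(1-b_j)\ge f/8$. The relative entropy of Bernoulli$(a)$ with respect
to Bernoulli$(b)$ is at most $(a-b)^2/\{b(1-b)\}$. The sequences $\xi^*$
and $\xi$ have the same law until the rule changes. Hence the chain rule
and \eqref{eq:drift} give
\[
\KL\{\mathcal L(\xi^*)\|P_0\}
\le\frac{16\gamma}N\sum_{j\le m}K_j
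\le32\gamma\sqrt\kappa=32\eps^2 .
\]
By Pinsker's inequality, $\xi^*$ is within total variation distance
$4\eps$ of SRSWOR.

The two rules coincide after step $m$. We can therefore couple $\xi$ and
$\xi^*$ so that they agree unless $\sum_{i\le m}\xi_i^*>n/2$. Under SRSWOR
this event has probability at most $2\kappa$ by Markov's inequality. For
$\xi^*$ it has probability at most $2\kappa+4\eps$. The distance from
$\xi$ to SRSWOR is thus at most $8\eps+2\kappa\le10\eps$.
\end{proof}

The repair has little effect on a test function, again because of the
bound on the design effect.

\begin{lemma}\label{lem:compare}
Let $\gamma(p)\le\gamma$, let $\delta$ have law $p$, and let $\sigma$ be
diffuse and independent of $\delta$. Then, for every $\omega\in\Omega$,
\[
\bigl|E\Psi_\omega(\delta\circ\sigma)-E_0\Psi_\omega(\delta)\bigr|
\le40\eps .
\]
\end{lemma}

\begin{proof}
Take $\sigma'$ and $J$ from Lemma~\ref{lem:repair}, independently of
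$\delta$, and put $w_{N+1}=0$. The weights are nonincreasing, so
Lemmas~\ref{lem:repair}(a) and~\ref{lem:templates}(b) give
\begin{equation}\label{eq:abel}
E\sum_{j\in J}w_j
=\sum_{k=1}^N(w_k-w_{k+1})\,E|J\cap[k]|
\le10\zeta\sum_{j=1}^Nw_j\le\frac{10\zeta D}f .
\end{equation}

We have $H(\delta\circ\sigma)=H(\delta\circ\sigma')$ unless the sample
meets the set $\{\sigma(j),\sigma'(j):j\in J\cap[h]\}$. By \eqref{eq:hit}
and \eqref{eq:abel}, this happens with probability at most
$80\gamma\zeta D=80\eps^2$.

The difference between the two tail sums is $\ip{\delta}{a}$, where
\[
a=\sum_{j\in J,\ j>h}z_j\,(e_{\sigma(j)}-e_{\sigma'(j)})
\]
and $e_i$ is the $i$th coordinate vector. The entries of $a$ sum to zero.
Since $\sigma$ and $\sigma'$ are injective,
$\|a\|^2\le4\sum_{j\in J}w_j$. By \eqref{eq:second} and \eqref{eq:abel},
$E\ip{\delta}{a}^2\le40\eps^2$.

As $\varphi$ is $1$-Lipschitz with values in $[0,1]$, it follows that
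\[
\bigl|E\Psi_\omega(\delta\circ\sigma)-E\Psi_\omega(\delta\circ\sigma')\bigr|
\le80\eps^2+\sqrt{40}\,\eps\le30\eps .
\]
Lemma~\ref{lem:repair}(b) completes the proof.
\end{proof}

\subsection{Uniform approximation of the sampling distribution}

The main result now follows by combining these lemmas.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let
$1\le n<N$, let $p$ be any design of size $n$ on $N$ units, and let
$0<\eps<1$. Let $\tau_1,\ldots,\tau_\lambda$ be independent uniform
permutations of $[N]$, where
\[
\lambda\ge C_0\,\gamma(p)^5\,\eps^{-21}.
\]
Then, with probability at least $1-N^{-2}$, the design
$\bar p=\lambda^{-1}\sum_{\ell=1}^\lambda p^{\tau_\ell}$ satisfies
\[
\sup_{y\in\mathbb R^N}\ \sup_{x\in\mathbb R}\
\bigl|P_{\bar p}(T_y\le x)-P_0(T_y\le x)\bigr|\le\eps .
\]
In particular, if $p$ has the first- and second-order inclusion
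probabilities of SRSWOR, then $\lambda\ge C_0\eps^{-21}$ suffices, and
$\bar p$ retains these probabilities exactly.
\end{theorem}

\begin{proof}
Assume $n\le N/2$, and put $\gamma=\gamma(p)$. Let $C_1$ be the constant
in Lemma~\ref{lem:templates}(a), and let $C_2=C_1+41$. It is enough to
prove that $P\{\Delta(\bar p)>C_2\eps\}\le N^{-2}$ when $\eps\le1/4$ and
$\lambda$ is as in Lemma~\ref{lem:info}. The theorem then follows on
replacing $\eps$ by $\eps/C_2$.

Suppose that this probability exceeds $N^{-2}$. We always have
$\gamma(\bar p)\le\gamma$. Whenever $\Delta(\bar p)>C_2\eps$,
Lemma~\ref{lem:templates}(a) therefore supplies a template $\omega$ and a
permutation $\rho$ with
\begin{equation}\label{eq:witness}
\frac1\lambda\sum_{\ell=1}^\lambda
E_p\Psi_\omega(\delta\circ\tau_\ell\circ\rho)-E_0\Psi_\omega(\delta)
\ge41\eps .
\end{equation}
By the pigeonhole principle, one fixed $\omega\in\Omega$ serves on an
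event $\mathcal E$ of probability at least $N^{-2}|\Omega|^{-1}$, with
$\rho$ depending on $(\tau_1,\ldots,\tau_\lambda)$.

Condition on $\mathcal E$, and form the diffuse permutation
$\sigma=\tau_\ell\circ\rho\circ\theta$ of Lemma~\ref{lem:info}. The factor
$\theta$ does not affect $\Psi_\omega$. Averaging \eqref{eq:witness} over
$\mathcal E$ therefore gives
\[
E\Psi_\omega(\delta\circ\sigma)-E_0\Psi_\omega(\delta)\ge41\eps ,
\]
where $\delta$ has law $p$ and is independent of $\sigma$. This
contradicts Lemma~\ref{lem:compare}.
\end{proof}

The bound applies without loss to some nonlinear estimators. If the
auxiliary values $a_i$ are positive, the event $\{T_y/T_a\le t\}$ equals
$\{T_{y-ta}\le0\}$. The event that a sample quantile is at most $t$ is a
threshold event for the total of the indicators of $\{y_i\le t\}$. Ratio
estimators and sample quantiles are thus also within Kolmogorov distance
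$\eps$ of their SRSWOR distributions. Other estimators are covered in the
limit by the next result.

\begin{corollary}\label{cor:limit}
Let $p_N$ be fixed-size designs on $N$ units, for $N$ in an infinite set,
with $\sup_N\gamma(p_N)<\infty$. Let $\bar p_N$ be the mixture of
$\lambda_N$ independent uniform relabellings of $p_N$, where
$\lambda_N\to\infty$. Then $\Delta(\bar p_N)\to0$ almost surely. On this
event, the following holds for every fixed $d$, every sequence of
$\mathbb R^d$-valued populations and every sequence of affine
normalizations. The normalized sample totals converge in distribution
under $\bar p_N$ if and only if they do so under SRSWOR, and the limits
agree.
\end{corollary}

\begin{proof}
For each $\eps>0$, Theorem~\ref{thm:main} and the Borel--Cantelli lemma
show that almost surely $\Delta(\bar p_N)\le\eps$ for all large $N$. A
linear combination of sample totals is the sample total of a real
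population. The last assertion thus follows from the Cram\'er--Wold
device.
\end{proof}

Any SRSWOR limit theorem derived from the joint convergence of finitely
many totals therefore holds for $\bar p_N$. This includes the usual
results obtained by the delta method and Slutsky's theorem, such as the
asymptotic validity of the studentized interval for the mean.

\section{Necessity of the conditions}
\label{sec:necessity}

\subsection{The number of relabellings}

\citet{chen2026} prescribes all the sample totals of a projective plane by
inverting its incidence matrix. A weaker form of this idea applies to
every design with few samples.

\begin{lemma}\label{lem:few}
Let $N\ge6$ and $n\le N/2$, and let $p$ have at most $B$ possible samples.
There is a population with $|y_i|\le1$, $\sum_iy_i=0$ and
$\sum_iy_i^2\ge N/2$ such that $P_p(T_y=0)\ge\min\{1,N/(4B)\}$.
Consequently,
\[
\Delta(p)\ge\frac12\min\Bigl(1,\frac N{4B}\Bigr)-\frac C{\sqrt n}.
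\]
\end{lemma}

\begin{proof}
Take the $\lfloor N/2\rfloor-1\ge N/4$ most likely samples, or all samples
if there are fewer. Their total probability is at least
$\min\{1,N/(4B)\}$. Consider the polytope of all $y\in[-1,1]^N$ that sum
to zero on $[N]$ and on each of these samples. It is nonempty and is cut
from the cube by at most $N/2$ equations. Any vertex therefore has at
least $N/2$ coordinates equal to $\pm1$, and is a population of the
required kind.

If $c$ is a median of this population, then
$\sum_i\min\{1,(y_i-c)^2\}\ge\sum_i(y_i-c)^2/4\ge N/8$.
Lemma~\ref{lem:anti} gives $P_0(T_y=0)\le C/\sqrt n$. The two
probabilities of $\{T_y=0\}$ differ by at most $2\Delta(p)$.
\end{proof}

This locates the exact boundary of the projective-plane counterexample.

\begin{theorem}\label{thm:bibd}
Let $q\to\infty$ through prime powers, let $N=q^2+q+1$ and $n=q+1$, and
let $\lambda_q$ be positive integers.
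\begin{enumerate}
\item If $\lambda_q\to\infty$, there are $2$-$(N,n,\lambda_q)$ designs
for which uniform block sampling has $\Delta\to0$. On every sequence of
populations, their sample totals have exactly the SRSWOR mean and variance
and have the same limit laws as under SRSWOR.
\item If $\lambda_q\not\to\infty$, then for every sequence of
$2$-$(N,n,\lambda_q)$ designs there are populations with values in
$[-1,1]$ whose standardized sample total converges to $N(0,1)$ under
SRSWOR but not under uniform block sampling.
\end{enumerate}
\end{theorem}

\begin{proof}
The lines of the projective plane of order $q$ form a $2$-$(N,n,1)$
design. It has the $\pi_i$ and $\pi_{ij}$ of SRSWOR, and hence $\gamma=1$.
The first part follows from Corollary~\ref{cor:limit}.

A $2$-$(N,n,\lambda_q)$ design has $\lambda_qN$ blocks, because
$n(n-1)=N-1$. The populations of Lemma~\ref{lem:few} are bounded and have
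variance bounded away from zero, so the CLT of \citet{hajek1960} applies
under SRSWOR. Under block sampling their total has an atom of mass at
least $1/(4\lambda_q)$. This rules out convergence to a continuous
distribution.
\end{proof}

Lemma~\ref{lem:few} also shows that the number of relabellings must depend
on the design effect. Replace each point of the projective plane by a
cluster of $G$ units, and sample all the clusters on a uniformly chosen
line. This design has $\pi_i=n/N$. The Cauchy--Schwarz inequality within
clusters gives $\gamma(p)\le2G$. Any mixture of $\lambda$ relabellings has
at most $\lambda N/G$ possible samples. If $\eps<1/2$ and
$\Delta(\bar p)\le\eps$ for arbitrarily large $q$, then
Lemma~\ref{lem:few} forces
\[
\lambda\ge\frac G{8\eps}.
\]
Thus no bound of smaller order than $\gamma(p)/\eps$ can hold in
Theorem~\ref{thm:main}. Since $G$ is arbitrary, first-order inclusion
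probabilities alone give no bound on $\lambda$.

\subsection{The design effect}

A few samples of very small probability can make $\gamma(p)$ large while
hardly affecting any sampling distribution. Apart from this possibility,
bounded design effects are exactly what is required.

\begin{theorem}\label{thm:char}
Let $\mathcal D$ be any class of fixed-size designs, with arbitrary
population and sample sizes. The following statements are equivalent.
\begin{enumerate}
\item For every $\eps>0$ there is an integer $\lambda$ such that each
$p\in\mathcal D$ has $\lambda$ relabellings whose mixture satisfies
$\Delta(\bar p)\le\eps$.
\item For every $\eps>0$ there is a finite $\gamma$ such that each
$p\in\mathcal D$ is within total variation distance $\eps$ of a design
$p'$ of the same size with $\gamma(p')\le\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume the second statement. Apply Theorem~\ref{thm:main} to $p'$, and use
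the same permutations for $p$. The two mixtures are within total variation
distance $\eps$, so $\Delta(\bar p)\le2\eps$. This gives the first
statement.

Conversely, suppose that $\Delta(\bar p)\le\eps\le1/20$. We use a minimax
argument familiar from the factorization theorems of \citet{maurey1974}
and from robust estimation \citep{steinhardt2018}. For a sample $s$ with
indicator vector $\delta$, put $x_s=(\delta-f\one)/\sqrt v$. Chebyshev's
inequality under SRSWOR gives, for every $a\in\mathbb R^N$,
\[
\bar p\{s:\ip{x_s}{a}^2>1/\eps\}\le2\eps+\eps\|a\|^2 .
\]
Let $\Gamma$ be positive semidefinite with trace one, and average over
$a\sim N(0,\Gamma)$. The right side has mean $3\eps$. If
$x_s^\top\Gamma x_s>1/\eps$, then $\ip{x_s}{a}^2>1/\eps$ with probability
at least $0.3$. Hence
\begin{equation}\label{eq:core}
\bar p\{s:x_s^\top\Gamma x_s>1/\eps\}\le10\eps .
\end{equation}

Let $\mathcal M$ be the set of measures $b$ with $0\le b\le\bar p$ and
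total mass at least $1-10\eps$. By the minimax theorem and
\eqref{eq:core},
\[
\min_{b\in\mathcal M}\max_\Gamma\sum_sb(s)\,x_s^\top\Gamma x_s
=\max_\Gamma\min_{b\in\mathcal M}\sum_sb(s)\,x_s^\top\Gamma x_s
\le\frac1\eps .
\]
So for some $b\in\mathcal M$, the matrix $\sum_sb(s)x_sx_s^\top$ has
largest eigenvalue at most $1/\eps$.

On the support of $\bar p$, put
$b_\ell(s)=b(s)p^{\tau_\ell}(s)/\bar p(s)$. These measures average to $b$,
so one of them has mass at least $1-10\eps\ge1/2$. It satisfies
$b_\ell\le p^{\tau_\ell}$ and $b_\ell\le\lambda b$. Normalize it, and undo
the relabelling $\tau_\ell$. The resulting design $p'$ is within total
variation distance $10\eps$ of $p$, and \eqref{eq:matrix} gives
$\gamma(p')\le2\lambda/\eps$. This proves the second statement.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The example of \citet{chen2026} shows that first- and second-order
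inclusion probabilities cannot by themselves certify a CLT.
Theorem~\ref{thm:main} shows that what they lack does not grow with the
size of the problem. A population can be adapted to one labelling of a
pairwise balanced design, but not to many generic labellings at once.
Theorem~\ref{thm:char} shows that this property is characterized by a
single eigenvalue of the matrix of joint inclusion probabilities, once
rare samples are set aside.

The usual sufficient conditions for asymptotic normality are therefore far
from necessary. Let $\lambda_q\to\infty$ with $\lambda_q=o(q)$ in
Theorem~\ref{thm:bibd}. The resulting designs have entropy at most
$\log N+\log\lambda_q$, whereas SRSWOR has entropy of order
$\sqrt N\log N$. The fraction of their third-order inclusion probabilities
that are nonzero is at most $\lambda_q(n-2)/(N-2)$, which tends to zero.
Yet no sequence of populations separates their sample totals from those of
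SRSWOR.

Three questions remain. First, we have not optimized the exponents, and
Theorem~\ref{thm:main} should not be read as a practical choice of
$\lambda$. The best exponent of $1/\eps$ lies between $1$ and $21$, and
analogy with independent draws suggests $2$. Second, the permutations are
obtained by a probabilistic argument. We have neither an explicit family
nor an efficient way to check a given one. Third, relabelling equalizes
the first-order inclusion probabilities. An analogue for unequal
probabilities, with rejective sampling in place of SRSWOR, would need an
operation that preserves them.

\end{document}
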